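# THE LIMIT LAW OF MEDIAN CROSS-VALIDATION FOR NEAREST NEIGHBOR MEDIAN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_i=g(i/n)+e_i$, let the number of neighbors $\hat h$ of the nearest neighbor median estimator be chosen by median cross-validation. The errors have a positive, symmetric, unimodal density satisfying mild regularity conditions, and need not have moments. If $g''$ is bounded and $g$ is constant or has nonzero slope at an endpoint, then $\hat h/n^{2/3}$ has a limit law that does not depend on $g$. The law is determined by the maximizer of a fractional Brownian motion of index $1/4$ with linear drift. If $g$ is nonconstant, has a Lipschitz second derivative and has zero slope at both endpoints, then $\hat h$ is of order $n^{2/3}$ or $n^{5/6}$, each with positive limiting probability. We also prove an oracle inequality which shows how many central residuals should be averaged to restore asymptotic optimality. For asymmetric errors, median cross-validation can be inconsistent.

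*Key words and phrases:* Nonparametric regression, nearest neighbor median, median cross-validation, cube root asymptotics, fractional Brownian motion.

## 1. Introduction

Suppose that we observe
$$Y_i=g(x_i)+e_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$
where $g$ is unknown and the $e_i$ are iid with median $0$. The nearest neighbor median estimator $\tilde g_{n,h}(x)$ is the median of the responses at the $h$ design points closest to $x$. Ties in distance go to the smaller index, and the median of an even number of values is the average of the middle two. Let $\tilde g^{-i}_{n,h}(x_i)$ be the median of the $h-1$ responses that remain when $Y_i$ is deleted. Median cross-validation selects a minimizer $\hat h$ of
$$\mathrm{cv}(h)=\operatorname*{median}_{1\le i\le n}\,|Y_i-\tilde g^{-i}_{n,h}(x_i)|,\qquad 2\le h\le n. \tag{2}$$

For deterministic $h\sim n^{2/3}$, Yang (1998) obtained the uniform rates $n^{-1/3}$ for $g$ and $n^{-1/6}$ for $g'$, up to logarithms, and pointed to (2) as the way to choose $h$ from the data. The criterion is due to Zheng and Yang (1998), who proved uniform strong consistency. Yang and Zheng (1997) gave upper and lower bounds for $\hat h$ and a rate of convergence. To our knowledge, no limit law for $\hat h$ has been found.

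Much more is known about criteria that average a loss. Least squares cross-validation is asymptotically optimal for linear smoothers (Li, 1987), and its bandwidth is asymptotically normal about the optimal one (Härdle, Hall and Marron, 1988). Robust losses were studied by Wang and Scott (1994) and Leung (2005). Criterion (2) is closer to least median of squares (Rousseeuw, 1984), which has cube root asymptotics in parametric models (Kim and Pollard, 1990). That theory does not apply directly, since every fitted value in (2) is a nonsmooth function of many other observations.

This paper determines what (2) selects. For a smooth curve with nonzero slope at an endpoint, $\hat h$ has the order $n^{2/3}$ used by Yang (1998). However, it remains random on that scale, and its limit law carries no information about the curve. For a smooth nonconstant curve with flat ends, even the exponent of $\hat h$ remains random. We then study the average of several central residuals, a remedy in the spirit of Rousseeuw's least trimmed squares.

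The proofs rest on one observation. The fitted medians are determined by the errors near $0$ and the signs of the others, whereas the fluctuations of (2) come from the errors near the quartiles. Conditioning on clipped errors separates these two roles exactly. Section 2 states the results and Section 3 proves them.

## 2. Assumptions and Main Results

Let $F$ and $f$ be the distribution function and density of $e_1$, and let $q$ be the median of $|e_1|$. The design is equally spaced throughout, and $f$ and $g$ do not depend on $n$.

**Assumption 1.** $f$ is positive, Lipschitz, symmetric, and nonincreasing on $[0,\infty)$. It is continuously differentiable near $q$, and $\kappa:=-f'(q)>0$.

**Assumption 2.** One of the following holds, as specified in each result.

(i) $g''$ is bounded, and either $g$ is constant or $|g'(0)|+|g'(1)|>0$.

(ii) $g''$ is Lipschitz, $g$ is not constant, and $g'(0)=g'(1)=0$.

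(iii) $g$ is Hölder continuous of some positive order.

Assumption 1 covers the normal, Laplace, Student and Cauchy laws. Cases (i) and (ii) together cover every $g\in C^3[0,1]$. Put
$$\mathrm{ASE}(h)=\frac1n\sum_{i=1}^n\{\tilde g_{n,h}(x_i)-g(x_i)\}^2,\qquad a=\Big(\frac{2f(q)}{\kappa^2}\Big)^{1/3}.$$
Let $X(u)$, $u\ge0$, be the continuous centered Gaussian process with
$$X(0)=0,\qquad E\{X(u)-X(u')\}^2=(2|u-u'|/\pi)^{1/2}.$$
It is a fractional Brownian motion of Hurst index $1/4$. Let $U_1$ be the maximizer of $X(u)-u$. Like the other maximizers below, it is almost surely unique and lies in $(0,\infty)$.

**Theorem 2.1.** *Under Assumptions 1 and 2(i),*
$$\Big(\frac{\hat h}{n^{2/3}},\ n^{2/3}\mathrm{ASE}(\hat h)\Big)\xrightarrow{d}\Big(\frac1{4f(0)^2a^2U_1},\ a^2U_1\Big). \tag{3}$$

Under Assumption 2(ii), put $\varphi=g''/\|g''\|$, where $\|\cdot\|$ is the $L^2[0,1]$ norm. Let $W(v)$, $v\ge0$, be a Brownian motion with variance $v\int|\varphi|$, jointly Gaussian with $X$, such that
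$$\operatorname{Cov}(X(u),W(v))=\frac12\int_0^1E\min\{\sqrt u\,|N|,\ v|\varphi(x)|\}\,dx, \tag{4}$$
where $N$ is standard normal. Let $U_2$ maximize $W(v)-v^2$, and let
$$A=\Big\{\max_{v\ge0}\,(W(v)-v^2)>\max_{u\ge0}\,(X(u)-u)\Big\}.$$

**Theorem 2.2.** *Under Assumptions 1 and 2(ii), $P(\hat h>n^{3/4})\to P(A)$. This limit lies strictly between $0$ and $1$ and does not depend on $f$. Conditionally on $\hat h\le n^{3/4}$, (3) holds with its limit conditioned on $A^c$. Conditionally on $\hat h>n^{3/4}$,*
$$\Big(\frac{\hat h}{n^{5/6}},\ n^{2/3}\mathrm{ASE}(\hat h)\Big)\xrightarrow{d}\Big(\Big(\frac{24aU_2}{\|g''\|}\Big)^{1/2},\ a^2U_2^2\Big),$$
*with the limit conditioned on $A$.*

Next let $R_1\le\dots\le R_n$ be the ordered absolute residuals in (2). For a positive integer $r=r_n=o(n)$ of the same parity as $n$, let $\hat h_r$ minimize
$$\mathrm{cv}_r(h)=\frac1r\sum_{(n-r)/2<j\le (n+r)/2}R_j .$$
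For $r\le2$ this is (2). Like (2), it stays bounded when almost half of the residuals are made arbitrarily large.

**Theorem 2.3.** *Under Assumptions 1 and 2(iii), for all $\varepsilon,K>0$, with probability $1-O(n^{-K})$,*
$$\mathrm{ASE}(\hat h_r)\le(1+\varepsilon)\min_{2\le h\le n}\mathrm{ASE}(h)+n^{\varepsilon}\min\{n^{-2/3},\,r^{-1}\}.$$

Thus (2) is asymptotically optimal for curves so rough that the best error exceeds $n^{-2/3}$ by a power of $n$. By Theorem 2.1 and the next theorem, neither term of the minimum can be improved by a power of $n$. Let $B$ be a standard Brownian motion, let $U_3$ maximize $B(u)-u$, and put $a_1=2f(q)/\kappa$.

**Theorem 2.4.** *Let Assumptions 1 and 2(i) hold, and let $r\sim n^\alpha$. Suppose that $2/3<\alpha<3/4$, or that $g$ is constant and $2/3<\alpha<1$. Then*
$$\Big(\frac{\hat h_r}{r},\ r\,\mathrm{ASE}(\hat h_r)\Big)\xrightarrow{d}\Big(\frac1{4f(0)^2a_1^2U_3},\ a_1^2U_3\Big).$$

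The symmetry in Assumption 1 cannot simply be dropped.

**Theorem 2.5.** *Let $f$ be positive, Lipschitz and continuously differentiable, with $F(0)=1/2$, and let $g\in C^2[0,1]$. Put*
$$\Gamma=g'(0)-g'(1)-\frac{f'(0)}{2f(0)}\int_0^1g'(x)^2dx .$$
*If $\{f(q)-f(-q)\}\Gamma>0$, then $P\{\mathrm{ASE}(\hat h)\ge c\}\to1$ for some $c>0$.*

Whenever $f(q)\ne f(-q)$, the condition holds for $g(x)=\theta x^2$ with small $\theta$ of the appropriate sign.

**Corollary 2.6.** *Let Assumption 1 hold, and let $g$ be nonconstant and satisfy Assumption 2(i) or 2(ii).*

(a) *$\mathrm{ASE}(\hat h)/\min_h\mathrm{ASE}(h)\to\infty$ in probability.*

(b) *Let $r\sim n^\alpha$ with $2/3<\alpha<1$. In case (i), $\mathrm{ASE}(\hat h_r)/\min_h\mathrm{ASE}(h)$ tends in probability to $1$ if $\alpha>3/4$ and to $\infty$ if $\alpha<3/4$. In case (ii), it tends to $1$ if $\alpha>4/5$.*

(c) *With $s_n=n^{-1/6}(\log n)^{1/4}$,*
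$$\sup_{0\le x\le1}|\tilde g_{n,\hat h}(x)-g(x)|=O_P(s_n^2),\qquad \sup_{0\le x\le1-s_n}\Big|\frac{\tilde g_{n,\hat h}(x+s_n)-\tilde g_{n,\hat h}(x)}{s_n}-g'(x)\Big|=O_P(s_n).$$

**Remark 1.** Part (c) extends the uniform rates of Yang (1998), in probability, to the cross-validated estimator.

**Remark 2.** As a function of $1/h$, each fitted value moves like a Brownian motion, and (2) responds to the net number of residuals that cross $\pm q$. The index $1/4$ arises from a similar count of crossings in systems of colliding Brownian particles (Harris, 1965; Dürr, Goldstein and Lebowitz, 1985).

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-K})$ for every $K$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for each $\varepsilon>0$ we have $|\xi|\le n^\varepsilon\zeta$ w.o.p., uniformly in all parameters.

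Such bounds hold simultaneously for polynomially many parameter values. Those below that involve real thresholds or intervals hold simultaneously for all of them, by passing to a grid of mesh $n^{-3}$. Indeed, each quantity concerned is either $Cn$-Lipschitz or a combination of monotone counts with $Cn$-Lipschitz conditional means.

Put $k=h-1$ and $\lambda=k/n$. Let $N_i=N_i(k)$ be the set of the $k$ nearest indices $j\ne i$, and put $d_{ij}=g(x_j)-g(x_i)$. Define the vectors $\Delta,b,L\in\mathbb R^n$, which depend on $k$, by
$$\Delta_i=\operatorname*{median}_{j\in N_i}(e_j+d_{ij}),\qquad \sum_{j\in N_i}F(b_i-d_{ij})=\frac k2,\qquad L_i=\frac1{2f(0)k}\sum_{j\in N_i}\operatorname{sgn}e_j .$$
The residuals are $e_i-\Delta_i$, and $|b_i|\le\max_{j\in N_i}|d_{ij}|$. Vector norms are unnormalized. Put $V=\|\Delta\|_2^2$ and $V_1=1+V$.

If $\xi_i$ depends only on the $e_j$ with $|j-i|\le k$ and has uniformly bounded moments of each order, then
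$$\sum_i(\xi_i-E\xi_i)\prec\sqrt{nk}. \tag{5}$$
This follows by splitting the sum into residue classes modulo $2k+1$, within which the terms are independent.

**Lemma 3.1.** *Let $f$ be positive and Lipschitz with $F(0)=1/2$, let $g$ be continuous, and fix $\gamma>0$. For $n^\gamma\le k<n$ the following hold.*

(a) *$\Delta_i-b_i\prec k^{-1/2}$, and the same holds for both middle order statistics.*

(b) *$\tilde g_{n,h}(x_i)-g(x_i)-\Delta_i\prec1/k$. Replacing the errors indexed by a fixed set $I$ by independent copies changes $\Delta_i$ by $O_\prec(|I\cap N_i|^{1/2}/k)$.*

(c) *For each $\varepsilon>0$, $V\ge cn/k$ w.o.p. if $k\le n^{1-\varepsilon}$.*

(d) *If $g$ is Lipschitz, then $\Delta_i=b_i+L_i+O_\prec(k^{-3/4}+n^{-1/2})$.*

*Proof.* Let $M(y)=\#\{j\in N_i:e_j+d_{ij}\le y\}$ and $\mu(y)=EM(y)$. On bounded sets, $ck\le\mu'\le Ck$. By Bernstein's inequality, $M-\mu\prec\sqrt k$, and the increment of $M-\mu$ over an interval of length $w$ is $O_\prec(1+\sqrt{kw})$.

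This gives (a). It also shows that moving $l\le k^{2/3}$ ranks from the middle changes the order statistic by $O_\prec(l/k)$. Adding $Y_i$ changes $M$ by at most one. Resampling $I$ changes it by $O_\prec(|I\cap N_i|^{1/2})$, uniformly in $y$. This proves (b).

For (c), suppose $b_i\ge0$, the other case being analogous. At $y=c_1k^{-1/2}$ we have $\mu(y)\le k/2+Cc_1\sqrt k$ and $\operatorname{Var}M(y)\ge ck$. For small $c_1$, the Berry–Esseen theorem gives $P(\Delta_i>y)\ge P(M(y)<k/2)\ge1/3$. Now apply (5) to the indicators of $|\Delta_i|>y$.

Part (d) follows the argument of Bahadur (1966). Since $M(\Delta_i)=\mu(b_i)+O(1)$ and $b_i-d_{ij}=O(\lambda)$,
$$\mu(\Delta_i)-\mu(b_i)=-(M-\mu)(b_i)+O_\prec(k^{1/4})=\frac12\sum_{j\in N_i}\operatorname{sgn}e_j+O_\prec(k^{1/4}+\sqrt{k\lambda}).$$
The left side equals $kf(0)(\Delta_i-b_i)\{1+O(\lambda+|\Delta_i-b_i|)\}$. ∎

Parts (a)–(c) imply that, for $k\ge n^\gamma$,
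$$\|b\|_2^2+\frac nk\prec V_1\prec\|b\|_2^2+\frac nk,\qquad n\,\mathrm{ASE}(h)=V+O_\prec(k^{-1/2}V_1). \tag{6}$$

**Lemma 3.2.** *Let Assumption 1 hold, let $g''$ be bounded, and let $k\ge n^{0.6}$. For large $n$:*

(a) *$\|b\|_1\le Cn\lambda^2$ and $\|b\|_2^2\le Cn\lambda^3$.*

(b) *If $|g'(0)|+|g'(1)|>0$, then $\|b\|_2^2\ge cn\lambda^3$ for $\lambda\le c$.*

(c) *Under Assumption 2(ii), put $b_i^*=\lambda^2g''(x_i)/24$. Then*
$$\|b\|_\infty\le C\lambda^2,\qquad\|b-b^*\|_1\le C(n\lambda^3+1),\qquad\|b-b^*\|_2^2\le C\lambda^2(n\lambda^3+1).$$
*In particular, $\|b\|_2^2\ge cn\lambda^4$ for $\lambda\le c$.*

*Proof.* Since $F(y)=1/2+f(0)y+O(y^2)$, we have $b_i=\bar d_i+O(\lambda^2)$, where $\bar d_i$ is the average of $d_{ij}$ over $N_i$. For all but $O(k)$ boundary indices, $N_i$ is symmetric about $i$ up to one point, and then $\bar d_i=O(\lambda^2)$. At the boundary indices, $\bar d_i=O(\lambda)$. This proves (a).

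For $i\le k/4$ we have $\bar d_i=g'(0)(\lambda/2-x_i)+O(\lambda^2)$. The analogous formula holds at the right end, and (b) follows.

In (c), the boundary indices have $d_{ij}=O(\lambda^2)$. At the other indices, with $z_j=x_j-x_i$,
$$F(b_i-d_{ij})=F(-g'(x_i)z_j)+f(0)\{b_i-g''(x_i)z_j^2/2\}+O(\lambda^3).$$
By symmetry, the first term has average $1/2+O(1/n)$ over $N_i$. The average of $z_j^2$ is $\lambda^2/12+O(1/n)$. Hence $b_i=b_i^*+O(\lambda^3+1/n)$, which gives (c). ∎

**Conditioning on clipped errors.** Except in the proof of Theorem 2.5, let Assumption 1 hold and let $g$ be Hölder of order $\beta$. We may take $\beta\le1/2$, and we set $\gamma=\beta/10$.

Fix $\tau\in(0,q/8)$ such that $f'$ is continuous and negative on $[q-2\tau,q+2\tau]$, and put $T=[q-\tau,q+\tau]$. Choose $c_0>0$ so that $|d_{ij}|\le\tau/2$ whenever $j\in N_i(k)$ and $k\le c_0n$. For constant $g$ take $c_0=1$. Otherwise take $c_0$ small enough for the lower bounds of Lemma 3.2, when they apply. Put
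$$\mathcal K=\{k<n:\ n^\gamma\le k\le c_0n\}.$$

Let $\mathcal A$ be the $\sigma$-field generated by the errors clipped to $[-q/2,q/2]$. By Lemma 3.1(a), w.o.p. all middle order statistics defining $\Delta(k)$, $k\in\mathcal K$, lie in $[-\tau,\tau]$. Clipping changes only values $e_j+d_{ij}$ outside this interval, and leaves them on the same side of it. Hence it leaves all these medians unchanged.

For $k\in\mathcal K$ we may therefore compute $\Delta_i$ from the clipped errors. It is then bounded and $\mathcal A$-measurable, and it does not depend on $e_i$.

Let $p_0=P(e_1\ge q/2)$. Given $\mathcal A$, the errors with $|e_i|<q/2$ are known. The others are independent, each with density $f/p_0$ on a known half-line. For an $\mathcal A$-measurable vector $\delta$ and $t\in T$, define
$$Z(\delta,t)=\sum_i\{\chi_i-E(\chi_i\mid\mathcal A)\},\qquad\chi_i=1\{|e_i-\delta_i|\le t\}-1\{|e_i|\le t\}.$$
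Only indices with $|e_i|\ge q/2$ contribute. Bernstein's inequality, given $\mathcal A$, yields
$$Z(\delta,t)-Z(\delta',t)\prec1+\|\delta-\delta'\|_1^{1/2},\qquad Z(\delta,t)-Z(\delta,q)\prec1+\sqrt{n|t-q|}. \tag{7}$$
In particular, $Z(\Delta,t)\prec(nV_1)^{1/4}$. For intervals $J\subset T$ of length at most $w$, where $w\ge n^{-1/2}$, it also yields
$$\int_J\{Z(\delta,t)-Z(\delta',t)\}\,dt\prec w^{1/2}\|\delta-\delta'\|_2+w. \tag{8}$$
Indeed, before centering, a contributing term is at most $\min(w,|\delta_i-\delta_i'|)$ in absolute value, and it is nonzero with conditional probability at most $C(w+|\delta_i-\delta_i'|)$.

Put $G_k(t)=\#\{i:|e_i-\Delta_i|\le t\}$, $G_0(t)=\#\{i:|e_i|\le t\}$, and
$$D(t)=\sum_i\{2F(t)-F(t+\Delta_i)-F(t-\Delta_i)\}.$$
By Taylor's theorem, w.o.p. $D(t)/V$ lies between the extreme values of $-f'$ on $[q-2\tau,q+2\tau]$.

**Lemma 3.3.** *For $k\in\mathcal K$ and $t\in T$,*
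$$G_k(t)-G_0(t)=Z(\Delta,t)-D(t)+O_\prec(V_1^{1/2}).$$

*Proof.* On the event $\|\Delta\|_\infty\le\tau$, direct calculation gives
$$\sum_iE(\chi_i\mid\mathcal A)=-D(t)+\sum_\pm\sum_i\Big(\frac{1\{\pm e_i\ge q/2\}}{p_0}-1\Big)\{F(t\pm\Delta_i)-F(t)\}.$$
It suffices to bound $\sum_i\xi_i\psi(\Delta_i)$, where $\xi_i$ is a bounded centered function of $e_i$ and $\psi$ is Lipschitz with $\psi(0)=0$. We adapt the dyadic decomposition used for stable learning algorithms by Bousquet, Klochkov and Zhivotovskiy (2020), following Feldman and Vondrák (2019). Let
$$\psi_i^l=E\{\psi(\Delta_i)\mid e_j,\ j\not\equiv i\ (\mathrm{mod}\ 2^l)\}.$$
Then $\psi_i^0=E\psi(\Delta_i)$, and $\psi_i^l=\psi(\Delta_i)$ once $2^l>k$. At most $2k/2^l$ members of $N_i$ are congruent to $i$ modulo $2^l$. Hence Lemma 3.1(b) and Jensen's inequality give, for fixed $p\ge2$ and $\varepsilon>0$,
$$\|\psi_i^{l+1}-\psi_i^l\|_{L^p}\le Cn^\varepsilon(k2^l)^{-1/2}.$$

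Let $2^l\le k$, and let $I$ be a residue class modulo $2^{l+1}$. The differences $\psi_i^{l+1}-\psi_i^l$, $i\in I$, depend only on errors outside $I$. Conditioning on those errors, and using the inequalities of Hoeffding and Minkowski, we obtain
$$\Big\|\sum_{i\in I}\xi_i(\psi_i^{l+1}-\psi_i^l)\Big\|_{L^p}\le Cn^\varepsilon|I|^{1/2}(k2^l)^{-1/2}\le Cn^\varepsilon2^{-l}\sqrt{n/k}.$$
Summing over the classes and the $O(\log n)$ levels gives $\sum_i\xi_i\{\psi(\Delta_i)-\psi_i^0\}\prec\sqrt{n/k}$. Also $\sum_i\xi_i\psi_i^0\prec\|b\|_2+\sqrt{n/k}$, by Hoeffding's inequality and Lemma 3.1(a). Now use (6). ∎

Let $t_j$ be the $j$th smallest of the $|e_i|$, and put $j_\pm=(n\pm r)/2$ and $m=n/r$. Minimizing $\mathrm{cv}_r$ is the same as minimizing
$$S(k)=2f(q)m\sum_{j_-<j\le j_+}(R_j-t_j).$$
Let $J_0$ be the interval between the quantiles of $|e_1|$ of orders $j_\pm/n$, and put
$$\bar Z(\delta)=2f(q)m\int_{J_0}Z(\delta,t)\,dt.$$
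Note that $2f(q)m|J_0|\to1$.

**Lemma 3.4.** *Given $\eta>0$, one can choose $\tau$ so that, for each $\varepsilon>0$, w.o.p. for all $k\in\mathcal K$:*

(a) *$|S-\kappa V|\le\eta V+n^\varepsilon\min(n^{1/3},m)$.*

(b) *$|S-\kappa V+Z(\Delta,q)|\le\eta V+n^{0.3}$ if $r\le2$.*

(c) *$|S-\kappa V+\bar Z(\Delta)|\le\eta V+o(m)$ if $r\sim n^\alpha$ with $2/3<\alpha<1$.*

*Proof.* Let $j_-\le j\le j_+$. W.o.p. $t_j=q+o(1)$ and $|R_j-t_j|\le\|\Delta\|_\infty\le\tau/2+o(1)$, so $R_j\in T$. By conditional independence, the absolute residuals in $T$ have no ties. Thus $G_k(R_j)=j=G_0(t_j)$.

By Bernstein's inequality, for some $\theta_j$ between $R_j$ and $t_j$,
$$G_0(R_j)-G_0(t_j)=2nf(\theta_j)(R_j-t_j)+O_\prec\big(1+\sqrt{n|R_j-t_j|}\big).$$
Put $H=V_1+(nV_1)^{1/4}$. Lemma 3.3 gives $G_k-G_0\prec H$ on $T$. It follows that $n|R_j-t_j|\prec H$ and
$$2nf(\theta_j)(R_j-t_j)=D(R_j)-Z(\Delta,R_j)+O_\prec(H^{1/2}). \tag{9}$$
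Since $V_1\le Cn$, averaging over $j$ gives, for small $\tau$,
$$|S-\kappa V|\le\eta V/2+O_\prec((nV_1)^{1/4}). \tag{10}$$

By Young's inequality, (10) proves (a) when $r\le n^{2/3}$. If $V_1>\sqrt n$, then $(nV_1)^{1/4}\le n^{-1/8}V_1$, and (7) and (10) prove all three parts. Assume from now on that $V_1\le\sqrt n$.

If $r\le2$, then $t_j$, $R_j$ and $\theta_j$ are within $O_\prec(n^{-1/2})$ of $q$. By (7), $Z(\Delta,R_j)=Z(\Delta,q)+O_\prec(n^{1/4})$. Hence (9) gives (b).

Finally let $r>n^{2/3}$, and let $\langle\cdot\rangle$ denote clipping to $[j_-,j_+]$. With $J=[t_{j_-},t_{j_+}]$,
$$\sum_{j_-<j\le j_+}(R_j-t_j)=\int(\langle G_0\rangle-\langle G_k\rangle)\,dt=\int_J(G_0-G_k)\,dt+O_\prec(H^2/n).$$
Indeed, the two integrands differ only between $R_{j_\pm}$ and $t_{j_\pm}$, where both are $O_\prec(H)$. W.o.p. $2f(q)m|J|=1+o(1)$, so Lemma 3.3 gives
$$S=2f(q)m\int_J\{D(t)-Z(\Delta,t)\}\,dt+O_\prec(V_1^{1/2}+n^{-1/6}V_1).$$
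By (8), the term containing $Z$ is $O_\prec(\sqrt{mV_1})$, and (a) follows.

The endpoints of $J$ and $J_0$ differ by $O_\prec(n^{-1/2})$. By (8), replacing $J$ by $J_0$ in that term costs $O_\prec(n^{-1/12}\sqrt{mV_1})$. This proves (c). ∎

Neither $S$ nor $Z$ depends on $\tau$. Thus $\eta$ may be taken arbitrarily small on any range where $k=o(n)$. Elsewhere we take $\eta\le\kappa/2$.

**Lemma 3.5.** *W.o.p. all minimizers of $\mathrm{cv}_r$ and of $\mathrm{ASE}$ have $k\in\mathcal K$.*

*Proof.* At $k=\lfloor\sqrt n\rfloor$, both $S$ and $n\,\mathrm{ASE}$ are $O_\prec(n^{1-\beta})$, by (6) and Lemma 3.4(a). It suffices to show that both are at least $cn^{1-4\gamma}$ outside $\mathcal K$. For $S$ this follows once
$$G_0(t)-G_k(t)\ge cn^{1-4\gamma}\quad\text{for all }t\in T. \tag{11}$$
Indeed, (11) gives $G_k(t_j+c'n^{-4\gamma})<j$ w.o.p. for small $c'$, and so $R_j-t_j\ge c'n^{-4\gamma}$.

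By symmetry and unimodality, $P(|e_1-y|\le t)$ is nonincreasing in $|y|$. Taylor's theorem therefore gives
$$P(|e_1|\le t)-P(|e_1-y|\le t)\ge c\min(y^2,1),\qquad t\in T,\ y\in\mathbb R. \tag{12}$$

Suppose $k<n^\gamma$. Then $\Delta_i$ equals one of at most $k^2$ variables $(e_j+e_l+d_{ij}+d_{il})/2$, each with density at most $\|f\|_\infty$. Hence
$$P(|\Delta_i|>ck^{-2})\ge1/2. \tag{13}$$
The same holds for $\tilde g_{n,h}(x_i)-g(x_i)$. Since $\Delta_i$ is independent of $e_i$, (5), (12) and (13) give (11) and the bound for $\mathrm{ASE}$.

Suppose $k>c_0n$, so that $g$ is not constant. Choose a maximizer $x^*$ of $g$ that is a limit of nonmaximizers. For $x_i$ near $x^*$, a fixed positive fraction of the $j\in N_i$ have $g(x_j)\le g(x^*)-c$. As $F$ is continuous and strictly increasing, this implies $g(x_i)+b_i\le g(x^*)-c'$.

Thus $b_i\le-c'/2$ for all $x_i$ in a fixed neighborhood of $x^*$. By (6), $\mathrm{ASE}\ge c$. By Lemma 3.1(a), w.o.p. $G_k(t)\le\#\{i:|e_i-b_i|\le t+n^{-1/3}\}$. Hence (12) and Hoeffding's inequality give $G_0-G_k\ge cn$ on $T$. ∎

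**Proof of Theorem 2.1.** By Lemma 3.5 we may restrict to $k\in\mathcal K$. Put $\sigma_n=\kappa a^2n^{1/3}$.

*Step 1: excluding the other ranges.* If $k<n^{0.6}$, Lemmas 3.1(c) and 3.4(a) give $S>0$ w.o.p. If $k>n^{0.7}$, Lemma 3.1(a) and (7) give
$$\|\Delta-b\|_2^2\prec n^{0.3},\qquad Z(\Delta,q)-Z(b,q)\prec n^{0.325}. \tag{14}$$
For constant $g$ we have $b=0$. Otherwise Lemma 3.2 and (7) show that, for any fixed $c_1>0$ and small $\varepsilon>0$, w.o.p.
$$c_1\|b\|_2^2-2\sup_{t\in T}|Z(b,t)|\ge cn\lambda^3-n^{1/2+\varepsilon}\lambda\ge-n^{1/4+2\varepsilon}. \tag{15}$$
Hence Lemma 3.4(b) gives $S\ge-n^{0.33}=-o(\sigma_n)$ for all $k>n^{0.7}$.

*Step 2: linearization.* Let $n^{0.6}\le k\le n^{0.7}$ and $u_k=n^{2/3}/(4f(0)^2a^2k)$. Lemmas 3.1(d) and 3.2(a) give
$$\|\Delta-L\|_1\prec n^{0.55},\qquad\|\Delta-L\|_2^2\prec n^{0.1}.$$
By (5), w.o.p. $\|L\|_2^2=(1+o(1))a^2n^{1/3}u_k$. The vector $L$ is $\mathcal A$-measurable, so we may put $X_n(u_k)=Z(L(k),q)/\sigma_n$. By (6), (7) and Lemma 3.4(b), uniformly in this range,
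$$-\frac{S(k)}{\sigma_n}=X_n(u_k)-u_k+o_P(1+u_k),\qquad n^{2/3}\mathrm{ASE}(h)=a^2u_k+o_P(1+u_k). \tag{16}$$
The points $u_k$ become dense in every bounded part of $[0,\infty)$. Set $X_n(0)=0$, interpolate linearly, and keep $X_n$ constant beyond the last point.

*Step 3: convergence of $X_n$.* The sets $N_i(k)$ are nested. Hence the law of $(L_i(k))_k$ does not depend on $i$, and
$$EL_i(k)L_i(k')=a^2n^{-2/3}\min(u_k,u_{k'}).$$
By the central limit theorem, $n^{1/3}L_i(k)/a$, as a function of $u_k$, has the finite-dimensional limits of a Brownian motion $B$. The moments converge as well.

If $\delta,\delta'$ are $\mathcal A$-measurable with maximum norms $o_P(1)$, then
$$\operatorname{Var}\{Z(\delta,q)-Z(\delta',q)\mid\mathcal A\}=(1+o_P(1))\frac{f(q)}{p_0}\sum_i1\{|e_i|\ge q/2\}\,|\delta_i-\delta_i'|. \tag{17}$$
Take $\delta=L(k)$ and $\delta'=L(k')$ with $u_k\to u>0$ and $u_{k'}\to u'>0$, or take $\delta'=0$ and $u'=0$. The pair $(\delta_i,\delta_i')$ is independent of $e_i$. By (5) and the definition of $a$, (17) divided by $\sigma_n^2$ tends in probability to
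$$E|B(u)-B(u')|=(2|u-u'|/\pi)^{1/2}.$$
Given $\mathcal A$, the summands of $X_n$ are independent and $O(n^{-1/3})$. Lindeberg's theorem gives finite-dimensional convergence to $X$.

For distinct grid points $u,u'$, including $0$, let $\delta,\delta'$ be the corresponding vectors. Rosenthal's inequality given $\mathcal A$, followed by the inequalities of Minkowski and Khintchine, gives
$$\begin{aligned}E|X_n(u)-X_n(u')|^8&\le C\sigma_n^{-8}E\big(\|\delta-\delta'\|_1^4+\|\delta-\delta'\|_1\big)\\&\le C\big(|u-u'|^2+n^{-2}|u-u'|^{1/2}\big)\le C|u-u'|^2,\end{aligned}$$
since $|u-u'|\ge c/n$. The bound persists under interpolation. Kolmogorov's criterion gives tightness on compact intervals, and $E\sup_{u\le y}|X_n(u)|^8\le Cy^2$. Summing over dyadic intervals, we get
$$P\{|X_n(u)|>u/2\text{ for some }u\ge y\}\le Cy^{-6}. \tag{18}$$
The same bound holds for $X$.

*Step 4: the maximizer.* By (18), $X(u)-u$ attains its maximum. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Thus $U_1$ is unique.

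The stationary Gaussian process $e^{s/4}X(e^{-s})$ has covariance tending to zero, so it is ergodic. Hence $X(u)>u^{1/4}$ for arbitrarily small $u$, and the maximum is strictly positive.

By Step 1 and (16), the selected $\hat k$ lies in $[n^{0.6},n^{0.7}]$ with probability tending to one. By (16) and (18), $u_{\hat k}$ is tight. Locally uniform convergence in law and uniqueness of the maximizer now give $u_{\hat k}\to U_1$ in distribution. Together with (16), this proves (3). ∎

**Proof of Theorem 2.2.** The analysis of $k\le n^{0.7}$ is unchanged. If $k\in\mathcal K$ and $k>n^{0.85}$, Lemma 3.2(c) and (14) give $V\ge cn^{0.4}$, so $S>0$ w.o.p.

For $n^{0.7}<k\le n^{0.85}$, put
$$v_k=\frac{n^{1/3}\lambda^2\|g''\|}{24a},\qquad W_n(v_k)=\frac{Z(b^*(k),q)}{\sigma_n},$$
so that $b_i^*=an^{-1/3}v_k\varphi(x_i)$. By Lemma 3.2(c), $\|b-b^*\|_1\le Cn^{0.55}$ and $\|b-b^*\|_2^2\le Cn^{0.25}$. Hence (6), (7), (14) and Lemma 3.4(b) give
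$$-\frac{S(k)}{\sigma_n}=W_n(v_k)-v_k^2+o_P(1+v_k^2),\qquad n^{2/3}\mathrm{ASE}(h)=a^2v_k^2+o_P(1+v_k^2).$$
The points $v_k$ also become dense in $[0,\infty)$, with spacings at least $c/n$. Extend $W_n$ as we extended $X_n$. Rosenthal's inequality now gives
$$E|W_n(v)-W_n(v')|^8\le C(|v-v'|^3+|v-v'|^4).$$
This yields tightness, and an analogue of (18) with $v^2/2$ in place of $u/2$.

Apply (17) to pairs chosen from $L(k)$, $b^*(k')$ and $0$. The conditional variances of $W_n(v)-W_n(v')$ and $X_n(u)-W_n(v)$ converge respectively to
$$|v-v'|\int_0^1|\varphi|\qquad\text{and}\qquad\int_0^1E|B(u)-v\varphi(x)|\,dx.$$
Since $|y|+|z|-|y-z|=2\min(|y|,|z|)1\{yz>0\}$, the limiting covariance is (4). Thus $(X_n,W_n)$ converges to $(X,W)$.

The last integral is positive unless $u=v=0$. The uniqueness lemma therefore applies on the two half-lines joined at $0$, and the asserted limits follow as in Step 4.

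It remains to show that $0<P(A)<1$. Tilt the law by a density proportional to $\exp\{\theta X(1)\}$. This adds to each variable $\theta$ times its covariance with $X(1)$. It raises $X(1)$ by $\theta E|N|$ and, by (4), raises every $W(v)$ by at most half as much. For large $\theta$, the event $A^c$ has positive tilted probability, so $P(A^c)>0$.

Likewise, tilting by $\exp\{\theta W(1)\}$ raises $W(1)$ by $\theta\int|\varphi|$ and every $X(u)$ by at most half as much. Hence $P(A)>0$. ∎

**Proof of Theorem 2.3.** Let $\hat k$ minimize $S$ and let $k^*$ minimize $\mathrm{ASE}$. By Lemma 3.5, both lie in $\mathcal K$ w.o.p. Since $S(\hat k)\le S(k^*)$, Lemma 3.4(a) gives
$$(\kappa-\eta)V(\hat k)\le(\kappa+\eta)V(k^*)+2n^{\varepsilon/2}\min(n^{1/3},m).$$
Take $\eta$ small and apply (6). ∎

**Proof of Theorem 2.4.** Restrict to $\mathcal K$ and fix a sufficiently small $\varepsilon>0$. If $k<rn^{-\varepsilon}$, then $V\ge cmn^\varepsilon$, and Lemma 3.4(a) gives $S>0$ w.o.p.

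If $k>rn^\varepsilon$, then $\|\Delta-b\|_2^2\prec mn^{-\varepsilon}$, and (8) gives $\bar Z(\Delta)-\bar Z(b)\prec mn^{-\varepsilon/2}$. Either $b=0$, or (15) holds and $n^{1/4+2\varepsilon}=o(m)$. In both cases Lemma 3.4(c) gives $S\ge-o(m)$.

For the remaining $k$, Lemmas 3.1(d) and 3.2(a) give
$$\|\Delta-L\|_2^2\prec nk^{-3/2}+1+\|b\|_2^2\le mn^{-\varepsilon}.$$
Now put $u_k=r/(4f(0)^2a_1^2k)$ and $B_n(u_k)=\bar Z(L(k))/(\kappa a_1^2m)$. By (5), (6), (8) and Lemma 3.4(c),
$$-\frac{S(k)}{\kappa a_1^2m}=B_n(u_k)-u_k+o_P(1+u_k),\qquad r\,\mathrm{ASE}(h)=a_1^2u_k+o_P(1+u_k).$$

Let $\delta,\delta'$ be vectors $L(k)$ or $0$. Since $\alpha>2/3$, their maximum norms are $o(|J_0|)$ w.o.p. Before centering, the $i$th term of $\bar Z(\delta)-\bar Z(\delta')$ therefore equals
$$2f(q)m(\delta_i-\delta_i')\operatorname{sgn}(e_i)\,1\{|e_i|\in J_0\},$$
unless $|e_i|$ is within $o(|J_0|)$ of an endpoint of $J_0$. It never exceeds $2f(q)m|\delta_i-\delta_i'|$ in absolute value. So the conditional variance of $\bar Z(\delta)-\bar Z(\delta')$ is
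$$(1+o_P(1))\frac{2f(q)^2m}{p_0}\sum_i1\{|e_i|\ge q/2\}(\delta_i-\delta_i')^2 .$$
As in Step 3, the conditional variance of $B_n(u)-B_n(u')$ tends to $|u-u'|$. The summands of $B_n$ are $O(1/m)$, so its finite-dimensional distributions converge to those of $B$.

By the bounds following (8), the conditional $p$th absolute moment of the $i$th centered term is at most $Cm^{p-1}|\delta_i-\delta_i'|^p$ for $p=2,8$. Rosenthal's inequality gives $E|B_n(u)-B_n(u')|^8\le C|u-u'|^4$. The proof is completed as in Steps 3 and 4. ∎

**Proof of Theorem 2.5.** Take $k=\lfloor\lambda n\rfloor$, and let first $n\to\infty$ and then $\lambda\to0$. Expanding $F$ to second order gives
$$b_i=\bar d_i-\frac{f'(0)}{2f(0)}\,\frac{\lambda^2g'(x_i)^2}{12}+o(\lambda^2).$$
Up to $o(\lambda^2)$, the interior indices contribute $\lambda^2\{g'(1)-g'(0)\}/24$ to $n^{-1}\sum_i\bar d_i$, and the two boundaries contribute $\lambda^2\{g'(0)-g'(1)\}/8$. Thus $n^{-1}\sum_ib_i=\lambda^2\Gamma/12+o(\lambda^2)$, while $n^{-1}\sum_ib_i^2=O(\lambda^3)$. Consequently,
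$$\frac1n\sum_iP(|e_i-b_i|\le q)=\frac12+\{f(q)-f(-q)\}\frac{\Gamma\lambda^2}{12}+o(\lambda^2).$$

Fix $\lambda$ so small that the right side stays bounded away from $1/2$. Lemma 3.1(a) and Hoeffding's inequality give $\mathrm{cv}(\hat h)\le\mathrm{cv}(k+1)\le q-2\eta$ w.o.p., for some $\eta>0$. Also, w.o.p. at most $(1/2-c_1)n$ of the $|e_i|$ are below $q-\eta$, for some $c_1>0$. Hence at least $c_1n$ indices satisfy $|\Delta_i(\hat k)|\ge\eta$.

If $\hat k\ge\sqrt n$, Lemma 3.1(b) now gives $\mathrm{ASE}(\hat h)\ge c$. For $k<\sqrt n$, Hoeffding's inequality gives $P(|\Delta_i|\ge\eta)\le2e^{-ck}$. By (5), there is therefore a constant $k_0$ such that w.o.p. $\hat k\notin[k_0,\sqrt n)$. For each of the finitely many $k<k_0$, (5) and the version of (13) for $\tilde g_{n,h}$ give $\mathrm{ASE}(h)\ge c$ w.o.p. Neither (5) nor (13) uses symmetry. ∎

**Proof of Corollary 2.6.** By (6) and Lemmas 3.2 and 3.5, $\min_h\mathrm{ASE}(h)$ is $n^{-3/4+o_P(1)}$ in case (i) and $n^{-4/5+o_P(1)}$ in case (ii). Parts (a) and (b) follow from Theorems 2.1–2.4.

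For (c), Hoeffding's inequality and a union bound give
$$\max_{i,\ k\ge n^{0.6}}k^{1/2}|\Delta_i-b_i|=O_P(\sqrt{\log n}).$$
We have $\|b\|_\infty\le C\lambda$ in case (i) and $\|b\|_\infty\le C\lambda^2$ in case (ii). By Theorems 2.1 and 2.2, $\|b(\hat k)\|_\infty=O_P(n^{-1/3})$ and $1/\hat k=O_P(n^{-2/3})$. Every $x\in[0,1]$ has the same $h$ nearest neighbors as some design point within $1/n$ of it, so Lemma 3.1(b) gives the first bound. The second follows from the first because $g''$ is bounded. ∎
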